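\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PGL}{\mathrm{PGL}}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Distributed Synchronization of the Block Trifocal Tensor\\ and the $n^{15/11}$ Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Miao, Lerman and Kileel recover $n$ cameras from the multilinear rank constraint on the block trifocal tensor. To avoid its cubic size, they propose synchronizing small subsets and merging the results. We determine how far this can go for noiseless data, generic camera centers and independently sampled triples. In our model, each step merges at most $K$ partial reconstructions that determine their union through shared cameras. For every fixed $K$, the number of trifocal tensors that is necessary and sufficient has order $n(n/\log n)^{\gamma}$. The exponent $\gamma$ drops to $1,\frac12,\frac25,\frac38,\frac4{11}$ at $K=2,3,6,9,12$, and never drops again. With order $n^{1+\alpha}$ tensors, for fixed $0<\alpha<4/11$, the cameras are still determined, but the least $K$ that recovers them has order $n^{1-11\alpha/4}$. For calibrated cameras, merges that use the calibration reach $\gamma=\frac13$ at $K=4$. The rank constraint ignores calibration, and in this model that costs a power of $n$.
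\end{abstract}

\section{Introduction}\label{sec:intro}

Large synchronization problems are usually split up. One solves small subproblems, expresses their solutions in a common frame, and repeats. When the measurements are noiseless ratios of group elements, this loses nothing, since a single measurement between two parts fixes their relative frame. Structure from motion is different. Two projective reconstructions that share one camera can still move relative to each other with four degrees of freedom. A collection of reconstructions may therefore determine the scene even though no two of them, or no hundred of them, can be merged.

In this work, we study this effect for the block trifocal tensor of Miao, Lerman and Kileel \cite{mlk}. They show that it has multilinear rank $(6,4,4)$ for non-collinear cameras, and that for generic cameras this constraint removes the unknown scales of the blocks when all blocks are observed. Their algorithm works best on small and densely observed sets of images. For large or sparse problems they suggest synchronizing subsets in parallel and merging the results. We ask how many trifocal tensors such a method needs, however the subsets and merges are chosen. For random triples and merges of bounded size, the answer is $n^{15/11}$ up to a logarithmic factor, which we also determine. Here $15$ is the dimension of the projective group and $11$ is the dimension of the space of cameras.

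\textbf{Directly relevant previous works.}
Whether given fundamental matrices determine the cameras is the solvability problem for viewing graphs \cite{levi,rudi,trager,arrigoni}. The closest work is by Trager, Osserman and Ponce \cite{trager}. They show that the least number of edges of a solvable graph is $\lceil(11n-15)/7\rceil$, and they give local moves that transfer epipolar information along edges. We use their description of ambiguities by one projective transformation per measurement, and their dimension count. These works treat individual graphs and do not give sampling thresholds. The calibrated analogue is parallel rigidity \cite{ozyesil}. Distributed group synchronization is developed in \cite{dalcin,longsync}, and unique completion of a generic tensor of low CP rank from random entries is studied in \cite{hamaguchi}.

Adding one camera at a time, from a triple whose other two cameras are known, is the propagation process of \cite{berke,coja}. Its threshold is of order $n^2/\log n$ triples, so the case $K=2$ of our upper bound is known. The scheme of finding a seed and growing it, and the search for a witness of intermediate size, come from bootstrap percolation \cite{aizenman,balogh}. A gap in the sizes of rigid subgraphs of random graphs appears in \cite{kmt}. Janzer, Sudakov and Tomon \cite{jst} show that a graph of average degree $d$ has a subgraph of average degree $a>2$ on about $nd^{-a/(a-2)}$ vertices, up to logarithmic factors. For $a=22/7$ this is the scale $nd^{-11/4}$ that we meet below, but density alone does not imply solvability. Our construction at that scale adapts Tay's specialization of spanning trees \cite{tay} and Tanigawa's use of vertex redundancy \cite{tanigawa}. We find it in the random data by the planting argument of \cite{mnsz}, run for a bounded number of rounds as in \cite{knp,spiro}. To our knowledge, the thresholds for $K\ge3$ and the size of the smallest sufficient merge have not been determined before.

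\textbf{Contribution of this work.} For noiseless data, generic centers and independently sampled triples, we prove the following about merging at most $K$ reconstructions at a time.
\begin{itemize}
\item We find the sampling threshold for every fixed $K$, up to a constant factor. It stops improving at $K=12$, where it has order $n^{15/11}/(\log n)^{4/11}$. A greedy algorithm attains it (Theorem~\ref{thm:fixed}).
\item With order $n^{1+\alpha}$ triples and fixed $0<\alpha<4/11$, we show that no solvable subproblem has size between a constant and $cn^{1-11\alpha/4}$. We construct one at this scale, and deduce that the least sufficient $K$ is $\Theta(n^{1-11\alpha/4})$ (Theorem~\ref{thm:tradeoff}).
\item For calibrated cameras, we show that merges which use the calibration lower the barrier to order $n^{4/3}/(\log n)^{1/3}$, and no further (Theorem~\ref{thm:calibrated}).
\end{itemize}

\section{Limits of merging pieces of the block trifocal tensor}\label{sec:limits}

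Section~\ref{sec:background} sets up the geometry. Section~\ref{sec:thresholds} states the main results, and Section~\ref{sec:lower} proves the lower bounds.

\subsection{Background}\label{sec:background}

\subsubsection{Cameras and the block trifocal tensor}

Let $P_i=M_i[I,-t_i]$, $i\in[n]$, be real cameras with $M_i$ invertible and centers $c_i=(t_i,1)$. The centers are \emph{generic} if the $3n$ coordinates of the $t_i$ are algebraically independent over $\Q$. We assume this unless stated otherwise. The $M_i$ are arbitrary, so calibrated cameras, with $M_i\in SO(3)$, are included.

The block trifocal tensor has the $3\times3\times3$ blocks
\begin{equation}\label{eq:tft}
(T_{ijk})_{wqr}=(-1)^{w+1}\det\begin{bmatrix}\sim P_i^w\\ P_j^q\\ P_k^r\end{bmatrix},
\end{equation}
where $P^w$ is row $w$ of $P$ and $\sim P^w$ consists of the other two rows. For any cameras, its multilinear rank is at most $(6,4,4)$, and its mode-2 fibers lie in the column space of the stacked camera matrices \cite[Theorem~1]{mlk}.

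A \emph{piece} is a set $S\subseteq[n]$ of at least three cameras that are known up to individual scales and one common projective transformation. A trifocal tensor, known up to scale, provides a piece with three cameras \cite{hz}. From a piece $S$ one can compute every block $T_{ijk}$ with $i,j,k\in S$, up to scale.

\subsubsection{Alignments and solvability}

We write planes as row vectors. Two transformations $g,g'\in\PGL_4$ \emph{agree} on a plane $\pi$ if $\pi g\propto\pi g'$, and on camera $i$ if $P_ig\propto P_ig'$. Planes are in \emph{general position} if any four of them are linearly independent.

\begin{lemma}\label{lem:basic}
The following hold over $\R$ or $\mathbb{C}$, for arbitrary centers.
\begin{itemize}
\item[(i)] $g,g'$ agree on camera $i$ if and only if they agree on every plane through $c_i$.
\item[(ii)] If $g,g'$ agree on five planes in general position, or on two cameras with distinct centers, then $g=g'$.
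\item[(iii)] If the pairs $(g_1,g_2)$, $(g_2,g_3)$, $(g_3,g_1)$ agree on cameras $i,j,k$ respectively, and $c_i,c_j,c_k$ are not collinear, then $g_1=g_2=g_3$.
\end{itemize}
\end{lemma}

\begin{proof}
The planes through $c_i$ form the row space of $P_i$, and a linear map is scalar on a subspace that consists of eigenvectors. This gives (i). Five planes in general position form a projective frame of the dual space. Two distinct row spaces intersect nontrivially and span the whole space. This gives (ii). In (iii), $g_1g_2^{-1}$ is scalar on the planes through $c_i$, and also on the planes through the line $c_jc_k$. These two subspaces intersect nontrivially and span. Hence $g_1=g_2$, and (ii) gives $g_2=g_3$.
\end{proof}

An \emph{alignment} of a family of pieces $S_1,\dots,S_m$ is a tuple $(g_1,\dots,g_m)\in\PGL_4^m$ such that $g_a$ and $g_b$ agree on every camera of $S_a\cap S_b$. We count alignments up to right multiplication by a common element. An alignment is \emph{trivial} if all $g_a$ are equal. The family is \emph{solvable} if every real alignment is trivial, and \emph{finitely solvable} if it has finitely many real alignments. By Lemma~\ref{lem:basic}(i), these notions depend only on the centers. The \emph{overlap} of the family is
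\[
\omega=\sum_{a=1}^m|S_a|-\Bigl|\bigcup_{a=1}^m S_a\Bigr|.
\]
The next lemma is standard; compare \cite{trager,arrigoni}. We include a proof in Appendix~\ref{app:count}.

\begin{lemma}\label{lem:count}
\begin{itemize}
\item[(i)] A finitely solvable family of $m$ pieces satisfies $11\omega\ge15(m-1)$.
\item[(ii)] If a family has only the trivial complex alignment for one choice of centers, then it has finitely many complex alignments for generic centers.
\end{itemize}
\end{lemma}

\subsection{Thresholds for merging}\label{sec:thresholds}

We first check that solvability is exactly what the rank constraint can detect. Given a family of pieces with union $S$, call a real $3|S|\times3|S|\times3|S|$ tensor $X$ a \emph{completion} if it has multilinear rank at most $(6,4,4)$ and $X_{ijk}$ is a nonzero multiple of $T_{ijk}$ whenever $i,j,k$ lie in a common piece. As in \cite{mlk}, cameras are read off from a basis of the column space of the mode-2 flattening $X_{(2)}$.

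\begin{prop}\label{prop:rank}
Up to individual scales, the camera tuples read off from completions are exactly the tuples $Q_i=P_ig_a$, $i\in S_a$, where $g$ is a real alignment. Thus the rank constraint determines the cameras of $S$, up to a projective transformation, if and only if the family is solvable.
\end{prop}

\begin{proof}
Fix $i\ne k$ in $S_a$. By \eqref{eq:tft}, the fiber $(T_{ijk})_{w:r}$ equals $P_jx_{wr}$, where $x_{wr}$ is, up to sign, the cross product of the three rows $\sim P_i^w,P_k^r$. The $x_{wr}$ span $\R^4$. Indeed, suppose that a row vector $\phi$ kills all of them, and let $\beta$ be in the row space of $P_k$ but not in that of $P_i$. Then $\phi\in\mathrm{span}(\rho,\rho',\beta)$ for all independent $\rho,\rho'$ in the row space of $P_i$, so $\phi$ is a multiple of $\beta$. Two non-proportional choices of $\beta$ give $\phi=0$.

Let $X$ be a completion with $X_{ijk}=\lambda_{ijk}T_{ijk}$ on $S_a$. Restricted to the rows of $S_a$, the column space of $X_{(2)}$ contains that of the stack $(\lambda_{ijk}P_j)_{j\in S_a}$, which has rank four. So $X_{(2)}$ has rank four, and any basis $(Q_j)_{j\in S}$ satisfies $Q_j=\lambda_{ijk}P_jg_a$ on $S_a$ with $g_a$ invertible. The $g_a$ form an alignment. Conversely, an alignment defines cameras $Q_i$ up to scale. By \eqref{eq:tft} their block trifocal tensor is a completion, and it returns the $Q_i$. Finally, by Lemma~\ref{lem:basic}(ii), $Q$ is projectively equivalent to $P$ only if the alignment is trivial.
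\end{proof}

Let $H$ be the set of observed triples. In \emph{$K$-merging}, the triples of $H$ are the pieces available at the start. At each step we choose a solvable family of at most $K$ available pieces, and its union becomes available. Pieces may be of any size and may be reused, and the choices may depend on all of the data. Let $\kappa(H)$ be the least $K$ for which $[n]$ can be made available. Synchronizing a subset of boundedly many cameras is one such step, with $K$ bounded. If $\kappa(H)$ is finite, then by induction on the steps the family of all observed triples is solvable.

We take $H=H(n,d)$, which contains each triple independently with probability $p=d/n^2$. It has about $dn/6$ triples. We write \emph{whp} for ``with probability tending to one as $n\to\infty$''. Define
\begin{equation}\label{eq:gamma}
\gamma_K=\min_{1\le b<K}\frac{\lceil 4b/11\rceil}{b}.
\end{equation}
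The values are listed in Table~\ref{tab:gamma}.

\begin{table}[ht]
\centering
\caption{The threshold for $K$-merging is of order $n(n/\log n)^{\gamma_K}$ trifocal tensors.}\label{tab:gamma}
\begin{tabular}{lccccc}
\toprule
$K$ & $2$ & $3$--$5$ & $6$--$8$ & $9$--$11$ & $\ge12$\\
\midrule
$\gamma_K$ & $1$ & $1/2$ & $2/5$ & $3/8$ & $4/11$\\
Power of $n$ & $2$ & $3/2$ & $7/5$ & $11/8$ & $15/11$\\
\bottomrule
\end{tabular}
\end{table}

\begin{theorem}[Merges of bounded size]\label{thm:fixed}
Fix $K\ge2$. There are constants $c,C>0$ such that the following hold for cameras with generic centers and $H=H(n,d)$.
\begin{itemize}
\item[(i)] If $d\le c(n/\log n)^{\gamma_K}$, then whp $K$-merging cannot produce a piece with $12\log n$ or more cameras.
\item[(ii)] If $d\ge C(n/\log n)^{\gamma_K}$, then whp $\kappa(H)\le K$.
\end{itemize}
\end{theorem}

Below the last of these thresholds, the information is still present, but it cannot be reached in small steps.

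\begin{theorem}[Merges below the barrier]\label{thm:tradeoff}
Fix $0<\alpha<4/11$, and let $d=n^\alpha$ and $\ell=n^{1-11\alpha/4}$. There are constants $v_0,c,C>0$ such that the following hold whp, for cameras with generic centers and $H=H(n,d)$.
\begin{itemize}
\item[(i)] Every finitely solvable family of observed triples covers fewer than $v_0$ or more than $c\ell$ cameras. If $K\le c\ell$, then $K$-merging cannot produce a piece with $v_0$ or more cameras.
\item[(ii)] Some solvable family of at most $C\ell$ observed triples covers at least $\ell$ cameras, and $\kappa(H)\le C\ell$.
\end{itemize}
In particular, $\kappa(H)=\Theta(n^{1-11\alpha/4})$ whp.
\end{theorem}

For calibrated cameras, one may instead know each piece up to an orientation-preserving similarity, and admit only alignments made of such similarities. We call the resulting process \emph{Euclidean $K$-merging}.

\begin{theorem}[Merges that use calibration]\label{thm:calibrated}
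For calibrated cameras with generic centers, both parts of Theorem~\ref{thm:fixed} hold for Euclidean $K$-merging, with $\gamma_K$ replaced by $1$ for $K=2$, by $1/2$ for $K=3$, and by $1/3$ for $K\ge4$.
\end{theorem}

So for calibrated cameras and $1/3<\alpha<4/11$, Euclidean merges of four pieces suffice, whereas merges based on the rank constraint alone need a power of $n$ pieces. All three lower bounds remain valid if we allow finitely solvable families and supply the correct solution for free. We prove them in this stronger form.

\subsection{Proof of the lower bounds}\label{sec:lower}

Fix $0<\gamma\le1$. Call a set of $v\ge3$ cameras \emph{dense} if it contains at least $(v-1-\gamma)/(2-\gamma)$ triples of $H$.

\begin{lemma}\label{lem:witness}
Suppose that every finitely solvable family of $m\le K$ pieces has $\omega\ge(1+\gamma)(m-1)$. If $K$-merging produces a piece with at least $v\ge4$ cameras, then there is a dense set whose size lies in $[v,Kv)$.
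\end{lemma}

\begin{proof}
We maintain a partition of $H$ into \emph{clusters}, such that each available piece lies in the camera set of some cluster. Initially each triple is a cluster. When $S_1,\dots,S_m$ are merged, choose a cluster containing each $S_a$, and unite the $m'\le m$ distinct clusters chosen.

The camera sets of these clusters form a finitely solvable family. Indeed, an alignment of them restricts to an alignment of $S_1,\dots,S_m$, and is determined by that restriction. Let the clusters have $f_a$ triples and $v_a$ cameras, and let their union have $v'$ cameras. If $(2-\gamma)f_a\ge v_a-1-\gamma$ for each of them, then
\[
(2-\gamma)\sum_a f_a\ \ge\ v'+\omega-m'(1+\gamma)\ \ge\ v'-1-\gamma .
\]
The inequality holds for a single triple, so the camera set of every cluster is dense. The size of the largest camera set grows by a factor of at most $K$ per step. Take the first step at which it reaches $v$.
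\end{proof}

\begin{lemma}\label{lem:first}
Let $\ell_0=n(112d)^{-1/\gamma}$. For $3\le v\le\min(\ell_0,n)$, the probability that $H(n,d)$ has a dense set of size $v$ is at most $n^2\bigl(e^{-1}(v/\ell_0)^\gamma\bigr)^{v/3}$.
\end{lemma}

\begin{proof}
Put $f=\lceil(v-1-\gamma)/(2-\gamma)\rceil$. Then $v\le3f$ and $v\le(2-\gamma)f+2$. The probability is at most
\[
\binom nv\binom{\binom v3}{f}p^f\le\Bigl(\frac{en}{v}\Bigr)^v\Bigl(\frac{2dv^2}{n^2}\Bigr)^f\le n^2\Bigl(2e^3d\,(v/n)^\gamma\Bigr)^f .
\]
Now use $2e^4<112$ and $f\ge v/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}(i)]
The overlap is an integer. By Lemma~\ref{lem:count}(i), the hypothesis of Lemma~\ref{lem:witness} therefore holds with $\gamma=\gamma_K$. For $12\log n\le v\le\ell_0$, the bound in Lemma~\ref{lem:first} is at most $n^{-2}$, so whp no dense set has size in this range. If $c$ is small, then $\ell_0\ge K\lceil12\log n\rceil$, and Lemma~\ref{lem:witness} applies.
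\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}(i)]
Take $\gamma=4/11$, so that $\ell_0=112^{-11/4}\ell$. Put $\beta=(1-11\alpha/4)/2$ and $v_0=\lceil12/(\beta\gamma)\rceil$. For $v_0\le v\le12\log n$ and large $n$ we have $v/\ell_0\le n^{-\beta}$, so the bound in Lemma~\ref{lem:first} is again at most $n^{-2}$. Thus whp no dense set has size in $[v_0,\ell_0]$. A finitely solvable family of $m$ triples on $v$ cameras has $11(3m-v)\ge15(m-1)$, which says that its camera set is dense. This proves the first claim. The second follows from Lemma~\ref{lem:witness} whenever $Kv_0\le\ell_0$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:calibrated}]
Write $g_a^{-1}$ as $x\mapsto\rho_aO_ax+\tau_a$, with $\rho_a>0$ and $O_a\in SO(3)$. Then $g_a$ and $g_b$ agree on camera $i$ if and only if
\begin{equation}\label{eq:euclid}
O_a=O_b\quad\text{and}\quad\rho_aO_at_i+\tau_a=\rho_bO_bt_i+\tau_b .
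\end{equation}
Set all $O_a=I$ and $(\rho_1,\tau_1)=(1,0)$. This leaves $3\omega$ linear equations in $4(m-1)$ unknowns, and the trivial alignment is a solution. Finite solvability therefore requires $3\omega\ge4(m-1)$. The proof of Theorem~\ref{thm:fixed}(i) now applies with $\gamma=\min_{1\le b<K}\lceil b/3\rceil/b$.
\end{proof}

\section{Synchronization by merging}\label{sec:sync}

We now construct merges that match the lower bounds.

\subsection{Five planes and twelve pieces}

Consider triples $\{u,w,x\}$ and $\{w,z,y\}$. We call them a \emph{link} from $u$ to $z$, with \emph{middle camera} $w$. By Lemma~\ref{lem:basic}(i), an alignment must make a piece containing $u$ and a piece containing $z$ agree on the plane through $c_u,c_w,c_z$. Five links whose planes are in general position therefore fix the relative frame of two pieces. This merge has twelve pieces and overlap fifteen, so it meets Lemma~\ref{lem:count}(i) with equality.

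The smaller merges have the same shape. A \emph{spider} $R$ is a tree of triples, consisting of a \emph{hub} $\{u_1,u_2,u_3\}$ and several \emph{legs}. Each leg starts at some $u_j$ and ends at a \emph{root} $z$. A leg of length $0$ has $z=u_j$, a leg of length $1$ is a triple $\{u_j,z,x\}$, and a leg of length $2$ is a link from $u_j$ to $z$. Apart from their starting vertices, the legs are disjoint from each other and from the hub. We use the six spiders in Table~\ref{tab:spiders}. Each has $b=K-1$ triples, $q+1$ roots and $2b-q$ other vertices, and we put $\gamma=q/b$.

\begin{table}[ht]
\centering
\caption{The spiders. The last column gives the least number of triples in a connected part of $R$ that contains $2,3,\dots$ roots.}\label{tab:spiders}
\begin{tabular}{lccccl}
\toprule
$K$ & Legs at $u_1$ & Legs at $u_2$ & Legs at $u_3$ & $\gamma$ & Least sizes\\
\midrule
$2$ & $0$ & $0$ & none & $1$ & $1$\\
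$3$ & $0$ & $1$ & none & $1/2$ & $2$\\
$6$ & $1$ & $1$ & $2$ & $2/5$ & $3,5$\\
$9$ & $1$ & $2,2$ & $2$ & $3/8$ & $4,6,8$\\
$12$ & $2,2$ & $2,2$ & $2$ & $4/11$ & $4,7,9,11$\\
$4$ (Euclidean) & $0$ & $2$ & none & $1/3$ & $3$\\
\bottomrule
\end{tabular}
\end{table}

The last column shows that each spider is \emph{balanced}:
\begin{equation}\label{eq:balanced}
\text{a connected set of $b'$ triples of $R$ that contains $q'+1$ roots has } q'\le\gamma b'.
\end{equation}
A \emph{copy of $R$ rooted in $S$} is the image of $R$ under a map to $[n]$ that sends the roots into $S$. The map must be injective, except that the roots of two legs at the same $u_j$ may coincide.

\begin{prop}\label{prop:spider}
A piece $S$ and the triples of a copy of $R$ rooted in $S$ form a solvable family. For the last spider in Table~\ref{tab:spiders}, this holds in the Euclidean sense.
\end{prop}

\begin{proof}
The cases $K=2,3$ are Lemma~\ref{lem:basic}(ii) and (iii). Let $K\in\{6,9,12\}$ and take an alignment. The hub and $S$ agree on the plane of each leg of length $2$. For a leg of length $1$ they agree on all planes through $c_{u_j}$ and $c_z$. We select two of these by means of two auxiliary points, which play the role of middle cameras. This gives five planes, where the $a$th passes through $u_{j(a)}$ and
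\[
(j(1),\dots,j(5))=(1,1,2,2,3).
\]

General position is a Zariski open condition, so it suffices to verify it in one configuration. Fix planes $\pi_1,\dots,\pi_5$ in general position. Put
\begin{equation}\label{eq:lines}
L_1=\pi_1\cap\pi_2,\qquad L_2=\pi_3\cap\pi_4,\qquad L_3=\text{any line in }\pi_5 .
\end{equation}
Place $u_j$ and the roots of its legs at distinct points of $L_j$, and place the $a$th middle camera on $\pi_a\setminus L_{j(a)}$. The five planes are then $\pi_1,\dots,\pi_5$. So for generic centers the hub and $S$ have the same transformation. Lemma~\ref{lem:basic}(ii) and (iii) extend this to the legs.

In the Euclidean case, the four pieces form a cycle. Number the pieces cyclically, and let $t_a$ be the center of the camera shared by pieces $a$ and $a+1$. By \eqref{eq:euclid} all $O_a$ are equal. Summing \eqref{eq:euclid} around the cycle gives $\sum_a(\rho_a-\rho_{a+1})t_a=0$, with coefficients that sum to zero. The four centers are affinely independent. Hence all $\rho_a$ are equal, and then so are all $\tau_a$.
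\end{proof}

\subsection{Merging algorithm}

Algorithm~\ref{alg:merge} grows one piece greedily. Each of its merges is a linear problem, and for a fixed spider it takes polynomially many steps. A merge that is possible for $S$ stays possible for every larger piece, so the order of the merges does not matter.

\begin{algorithm}[ht]
\caption{Greedy merging}\label{alg:merge}
\begin{algorithmic}
\State \textbf{Input:} the trifocal tensors of the triples in $H$; a spider $R$
\State \textbf{Output:} the largest piece found
\For{each triple $S\in H$}
\While{$S$ can be enlarged by one of the following merges}
\State merge $S$ with a copy of $R$ in $H$ rooted in $S$, or
\State merge $S$ with a triple of $H$ that has two cameras in $S$
\EndWhile
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{prop}[Growth]\label{prop:growth}
For each spider there is a constant $C$ with the following property. Let $S$ be a fixed piece with $s$ cameras, where $s\to\infty$, and let $d\ge C\max\{(n/s)^\gamma,\log n\}$. Then whp the inner loop of Algorithm~\ref{alg:merge}, started from $S$ in $H(n,d)$, reaches $[n]$.
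\end{prop}

\begin{prop}[Small seed]\label{prop:small}
For each spider there is $\delta>0$ with the following property. Let $s=\lfloor\delta\log n\rfloor$ and $d\ge(n/s)^\gamma$. Then whp Algorithm~\ref{alg:merge} finds a piece with at least $s$ cameras in $H(n,d)$.
\end{prop}

The proofs are in Appendices~\ref{app:growth} and~\ref{app:small}. Here and below we use that the union of independent copies of $H(n,d_1),H(n,d_2),\dots$ can be coupled to lie in $H(n,d_1+d_2+\cdots)$.

\begin{proof}[Proof of Theorem~\ref{thm:fixed}(ii) and of the upper bound in Theorem~\ref{thm:calibrated}]
Choose from Table~\ref{tab:spiders} a spider with the required exponent $\gamma$ and at most $K-1$ triples. Apply Proposition~\ref{prop:small} to one copy of $H(n,d/2)$. Then apply Proposition~\ref{prop:growth} to the resulting piece and an independent copy.
\end{proof}

\subsection{A large seed below the barrier}

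When $\alpha<4/11$, Proposition~\ref{prop:growth} needs a seed with order $\ell$ cameras. By Theorem~\ref{thm:tradeoff}(i), the seed cannot be built in small steps. We obtain it in one step, by closing up many links into five cycles.

A \emph{web} of order $s\ge3$ consists of $s$ disjoint hubs $\{u_{h,1},u_{h,2},u_{h,3}\}$, $h\in[s]$, and $5s$ links. For each \emph{color} $a\in[5]$ there is a cyclic permutation $\sigma_a$ of $[s]$, and for each $h$ there is a link of color $a$ from $u_{h,j(a)}$ to $u_{\sigma_a(h),j(a)}$. The three remaining cameras of each link occur nowhere else. A web has $11s$ triples and $18s$ cameras.

\begin{prop}\label{prop:web}
The triples of a web form a solvable family.
\end{prop}

\begin{proof}
\textbf{Step 1:} Delete one hub and its ten links. We claim that the rest has finitely many complex alignments. With the notation \eqref{eq:lines}, place the cameras $u_{h,j}$ at distinct points of $L_j$, and the middle cameras of color $a$ on $\pi_a\setminus L_{j(a)}$. The links of color $a$ form a path through all remaining hubs, so these hubs agree on $\pi_a$. By Lemma~\ref{lem:basic}(ii) they have the same transformation, and by (iii) so do the links. Now apply Lemma~\ref{lem:count}(ii).

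\textbf{Step 2:} Return to generic centers and fix an alignment of the web. Consider a link from a camera $u$ of hub $h$ to a camera $z$ of hub $h'$, with middle camera $w$. Normalize $g_{h'}=I$. Let $\mathbb{F}$ be the algebraic closure of the field generated by the coordinates of all centers other than those of $u$ and $w$. By Step~1, the transformations of all hubs other than $h$ are defined over $\mathbb{F}$.

We claim that $g_h$ is defined over $\mathbb{F}$ too. One of the other two cameras of hub $h$ carries four links, and the other carries at least two. Choose three links at the first and two at the second. Since $s\ge3$, the two links of one color have different far ends, so no far end is shared by three chosen links. Assign $\pi_1,\pi_2,\pi_3$ to the first three links and $\pi_4,\pi_5$ to the others. Place each end and each middle camera at a general point of the intersection of the planes assigned to its links. This realizes $\pi_1,\dots,\pi_5$ as the planes of the five links. So these planes are in general position for generic centers as well. They are defined over $\mathbb{F}$, and so are their images under $g_h$, because $g_h$ agrees on each of them with another hub. This proves the claim.

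\textbf{Step 3:} The transformations $g_h$ and $g_{h'}$ agree on the plane through $c_u,c_w,c_z$. This is a system of polynomial equations over $\mathbb{F}$ in the coordinates of $t_u$ and $t_w$. Those coordinates are algebraically independent over $\mathbb{F}$, so the equations hold identically. Thus $g_h$ and $g_{h'}$ agree on every plane through $c_z$, that is, on camera $z$. Exchanging the two ends of the link shows that they agree on camera $u$. By Lemma~\ref{lem:basic}(ii), $g_h=g_{h'}$. Hence all hubs have the same transformation, and Lemma~\ref{lem:basic}(iii) extends this to the links.
\end{proof}

\begin{prop}[Large seed]\label{prop:large}
Fix $0<\alpha<4/11$. For every sufficiently large constant $D$, whp $H(n,n^\alpha/2)$ contains a web of order $s=\lceil Dn^{1-11\alpha/4}\rceil$.
\end{prop}

\begin{proof}[Sketch]
A random web is spread out enough for a second moment bound, once small overlaps are discarded. Each round of sampling then reduces the missing part of some web by a power of $n$, so boundedly many rounds suffice. The full proof is in Appendix~\ref{app:large}.
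\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}(ii)]
By Propositions~\ref{prop:web} and~\ref{prop:large}, half of the sample gives a piece with $18s$ cameras in one merge of $11s$ triples. We have $(n/s)^{4/11}\le D^{-4/11}d$. For large $D$, Proposition~\ref{prop:growth} therefore applies to the other half, with the spider for $K=12$. Hence $\kappa(H)\le11s$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We determined the cost of synchronizing the block trifocal tensor in parts, for noiseless random triples and generic centers. Merges of bounded size need order $n^{15/11}/(\log n)^{4/11}$ trifocal tensors, and merges of twelve pieces attain this. With $n^{1+\alpha}$ tensors and $0<\alpha<4/11$, the rank constraint still determines all cameras, but any sequence of merges must at some point handle order $n^{1-11\alpha/4}$ pieces together. Using calibration lowers the power $15/11$ to $4/3$.

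The results have several limitations. First, the lower bounds concern methods whose intermediate results are reconstructions of solvable families. They do not cover global iterations, methods that keep partial information from a family that is not finitely solvable, or methods that match scene points between pieces. Second, real sets of triples are spatially clustered rather than independent, and we have not analyzed noise or run experiments. Third, Proposition~\ref{prop:large} shows that a web exists, but gives no efficient way to find or solve it. It would be interesting to know whether passing partial information, such as single planes, between boundedly many pieces can beat the exponent $15/11$.

\appendix

\section{Appendix / supplemental material}

For a set $J$ of triples, $|J|$ is the number of triples and $v(J)$ is the number of cameras they cover. Two triples are adjacent if they share a camera. The constant $C$ may change from line to line, and $n$ is assumed to be large.

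\subsection{Proof details for Lemma~\ref{lem:count}}\label{app:count}

Alignments depend only on the centers, so we may assume that all entries of the $P_i$ are algebraically independent.

Consider cameras $(Q_i)_{i\in S_a}$, and let $i<j$ be the two smallest indices in $S_a$. On a nonempty Zariski open set, invariant under $\PGL_4$, there is a unique projective transformation after which $Q_i\propto[I,0]$ and a multiple of $Q_j$ has first row $(0,0,0,1)$ and $(2,1)$ entry $1$. Scale every other camera to have $(1,1)$ entry $1$, shrinking the open set so that this is possible. The remaining $11|S_a|-15$ entries are regular functions, defined over $\Q$, which determine the cameras up to a projective transformation.

Let $S=\bigcup_aS_a$, and let $\Phi$ collect these functions for all $a$. It is a morphism from an open subset of $(\mathbb{P}^{11})^{S}$ to an affine space of dimension $\sum_a(11|S_a|-15)$. We have $\Phi(Q)=\Phi(P)$ if and only if $Q_i\propto P_ig_a$ for all $a$ and $i\in S_a$, for some alignment $g$. This $g$ is unique and depends regularly on $Q$. So the fiber through $P$ is isomorphic to the variety of alignments, before identification by $\PGL_4$. That group acts freely, with orbits of dimension $15$.

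\emph{Proof for (i).} Since $P$ is generic, $\Phi$ has constant rank near $P$. The real fiber is therefore locally a manifold of dimension at least
\[
11|S|-\sum_a(11|S_a|-15)=15m-11\omega .
\]
If it is a finite union of orbits, this number is at most $15$.

\emph{Proof for (ii).} Consider the variety of pairs consisting of cameras and an alignment with $g_1=I$, and its projection to the cameras. The trivial alignments form a section. By upper semicontinuity of the local fiber dimension, the cameras for which the trivial alignment is isolated form a Zariski open set. It is defined over $\Q$ and nonempty, so it contains $P$. Thus the complex fiber of $\Phi$ through $P$ has a component of dimension $15$. The source of $\Phi$ is irreducible and $\Phi(P)$ is a generic point of the image, so this fiber has pure dimension. It is therefore a finite union of orbits. \qed

\subsection{Proof details for Proposition~\ref{prop:growth}}\label{app:growth}

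Put $N=\lfloor n/50\rfloor$. We show that if $|S|\ge\sigma$ and $30\le\sigma\le N/2$, then a fresh sample $H(n,d')$ with $d'=C(n/\sigma)^\gamma$ enlarges $S$ to at least $2\sigma$ cameras, except with probability $O(e^{-c\sigma})$. We may assume that $|S|<2\sigma$. Put $x=2\sigma/N\le1$.

\textbf{Step 1:} Hang the tree $R$ from $u_3$. Each triple then has one top vertex and two lower vertices, the roots are leaves, and each vertex is the top of at most two triples. Define exponents from the leaves upward. Put $\theta_y=1$ if $y$ is a root. For a triple $\tau$ with lower vertices $y',y''$, put $\theta_\tau=\theta_{y'}+\theta_{y''}-\gamma$. If $y$ is not a root, let $\theta_y$ be the sum of $\theta_\tau$ over the triples with top $y$.

Thus $\theta_y$ is the number of roots at or below $y$, minus $\gamma$ times the number of triples below $y$. So $\theta_{u_3}=1$, and $\theta_y\le1$ by \eqref{eq:balanced}. For a triple in a leg, $\theta_\tau$ is $1-\gamma$ or $1-2\gamma$, and the second value occurs only when $\gamma\le2/5$. For the hub, $\theta_\tau$ is $1$ or $2\gamma$. Hence all $\theta_\tau$ are nonnegative.

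\textbf{Step 2:} For the roots $y$, choose disjoint sets $A_y\subseteq S$ of size at least $\sigma/6=Nx/12$. For the at most $18$ other vertices, choose disjoint sets $V_y$ of size $N$ outside $S$. Working upward, let $A_y$ consist of the cameras $i\in V_y$ with the following property: for each triple $\{y,y',y''\}$ with top $y$, the sample contains a triple $\{i,i',i''\}$ with $i'\in A_{y'}$ and $i''\in A_{y''}$. Different choices of $i$ and of the triple of $R$ examine disjoint sets of triples.

Suppose that $|A_{y'}|\ge Nx^{\theta_{y'}}/12$ and $|A_{y''}|\ge Nx^{\theta_{y''}}/12$ for a triple $\tau$ with top $y$. If $C$ is large, then
\[
\frac{d'}{n^2}|A_{y'}||A_{y''}|\ \ge\ \frac{d'N^2}{144n^2}\,x^{\theta_\tau+\gamma}\ \ge\ 3x^{\theta_\tau}.
\]
So a given $i$ meets the condition for $\tau$ with probability at least $1-\exp(-3x^{\theta_\tau})\ge0.95\,x^{\theta_\tau}$. The cameras of $V_y$ therefore belong to $A_y$ independently, each with probability at least $0.9\,x^{\theta_y}$. Since $Nx^{\theta_y}\ge2\sigma$, Chernoff's bound gives $|A_y|\ge Nx^{\theta_y}/2$ except with probability $e^{-c\sigma}$. By induction, $|A_{u_3}|\ge\sigma$. Every camera of $A_{u_3}$ lies outside $S$ and in a copy of $R$ rooted in $S$. This proves the doubling claim.

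\textbf{Step 3:} Apply the claim with independent samples for $\sigma=s,2s,4s,\dots$, as long as $\sigma\le N/2$. The parameters $d'$ sum to $O((n/s)^\gamma)$, and the failure probabilities sum to $o(1)$. The piece now has more than $N/2$ cameras. Take a last sample with parameter $C\log n$. If $C$ is large, a given camera outside the piece lies in no sampled triple with two cameras of the piece with probability at most $n^{-2}$. So whp all remaining cameras are added. \qed

\subsection{Proof details for Proposition~\ref{prop:small}}\label{app:small}

Let $\F$ be the collection of all sets of triples that can be built as follows. Start with one triple. Then add $s$ copies of $R$ in turn, each rooted in the cameras used so far and with all its other cameras new. Every member of $\F$ has $f=1+bs$ triples and $v=3+(2b-q)s$ cameras, so $2f-v=qs-1$. It suffices to show that whp $H$ contains a member of $\F$. In this proof $C$ depends only on $R$.

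\textbf{Step 1:} We count $\F$. In a construction, the ordered list of the $v$ cameras can be chosen in at least $(n/2)^v$ ways. The roots of the first spider can be chosen in at least one way, by sending the roots of the legs at $u_j$ to the $j$th camera. For $t\ge2$, at least $t+q$ cameras precede the $t$th spider, so its roots can be chosen in at least $t^{q+1}$ ways. This gives at least $(n/2)^v(s!)^{q+1}$ constructions.

A given member arises from at most $C^ss!$ of them. To see this, specify the initial triple with its order, and mark in every other triple the cameras that were roots when it was added. There are at most $6f\cdot8^f$ possibilities. After the marked cameras are removed from their triples, the spiders are the connected components of these other triples. It remains to order the spiders, and to specify the roles of the cameras in each. Hence
\[
|\F|\ \ge\ C^{-s}n^vs^{2f-v}.
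\]

\textbf{Step 2:} Let $F$ be uniform in $\F$. Using $k!\ge s^ke^{-s}$ and $v,f=O(s)$, the number of members that contain a given set $J$ is at most
\[
\binom{n}{v-v(J)}\binom{v^3}{f-|J|}\le C^s(n/s)^{v-v(J)}s^{2(f-|J|)} .
\]
Therefore
\begin{equation}\label{eq:smallspread}
\Prob(J\subseteq F)\le C^s(s/n)^{v(J)}s^{-2|J|}.
\end{equation}

\textbf{Step 3:} Every nonempty subset $J$ of a member of $\F$ satisfies
\begin{equation}\label{eq:smallsparse}
v(J)\ge(2-\gamma)|J|+1 .
\end{equation}
Indeed, split the triples of $J$ in each spider into their components in the tree $R$. A component with $b'$ triples has $2b'+1$ vertices. By \eqref{eq:balanced}, at least $(2-\gamma)b'$ of them are not roots, and these are distinct cameras for distinct components. If $J$ contains the initial triple, it contributes $3\ge(2-\gamma)+1$ further cameras. Otherwise take a component in the earliest spider that meets $J$. If it has no root, it contributes $2b'+1$ cameras. If it has a root, that camera has not been counted. This proves \eqref{eq:smallsparse}.

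\textbf{Step 4:} Recall that $p=d/n^2$ and $d\ge(n/s)^\gamma$. For $J$ as in Step~3, \eqref{eq:smallspread} and \eqref{eq:smallsparse} give
\[
p^{-|J|}\,\Prob(J\subseteq F)\le C^s(s/n)^{v(J)-2|J|}d^{-|J|}\le C^ss/n .
\]
Let $Z$ count the members of $\F$ in $H$, and let $F'$ be an independent copy of $F$. Then
\[
\frac{\E Z^2}{(\E Z)^2}=\E\,p^{-|F\cap F'|}\le1+2^fC^ss/n .
\]
This is $1+o(1)$ if $\delta$ is small. By Chebyshev's inequality, $Z>0$ whp. \qed

\subsection{Proof details for Proposition~\ref{prop:large}}\label{app:large}

We use the following variant of the argument of Mossel, Niles-Weed, Sun and Zadik \cite{mnsz}; see also \cite{spiro}. A \emph{$p$-random} subset contains each element independently with probability $p$.

\begin{lemma}\label{lem:fragment}
Let $F$ be a random subset of a finite set, let $0<p,\eta<1$, and let $r_0\ge\dots\ge r_L\ge0$ satisfy $r_L<1$ and $|F|\le r_0$ always. Suppose that for every $t<L$, and every subset $A$ of a possible value of $F$ with $|A|\le r_t$,
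\begin{equation}\label{eq:fragment}
\sum_{J\subseteq A,\ |J|>r_{t+1}}p^{-|J|}\,\Prob(J\subseteq F)\le\eta .
\end{equation}
Then the union of $L$ independent $p$-random subsets contains a possible value of $F$ with probability at least $1-2L\sqrt\eta$.
\end{lemma}

\begin{proof}
Let $W_1,\dots,W_L$ be the random subsets, independent of $F$. Call $A$ \emph{$t$-good} if $A\cup W_1\cup\dots\cup W_t$ contains a possible value of $F$. We construct sets $F=A_0\supseteq A_1\supseteq\cdots$ without looking at later samples, such that $|A_t|\le r_t$ and $A_t$ is $t$-good except with probability $2t\sqrt\eta$. Since $A_L$ is empty, this proves the lemma.

Condition on $W_1,\dots,W_t$, and let $\mu$ be the conditional law of $A_t$. Since $A_t\subseteq F$, the $\mu$-probability of containing $J$ is at most $\Prob(J\subseteq F)$. Put $Y=A_t\cup W_{t+1}$. With respect to the law of $W_{t+1}$, the law of $Y$ has density
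\[
Z(Y)=\sum_{B\subseteq Y}\mu(B)p^{-|B|}.
\]
Hence $\Prob(Z(Y)\le\sqrt\eta)\le\sqrt\eta$. Draw $B\subseteq Y$ with probability $\mu(B)p^{-|B|}/Z(Y)$, which is the law of $A_t$ given $Y$. Then $B$ has law $\mu$, and $B\setminus W_{t+1}\subseteq A_t\cap B$. Given $A_t$, a fixed set $B'$ lies in $Y$ with probability $p^{|B'\setminus A_t|}$. So by \eqref{eq:fragment},
\[
\Prob\bigl(|A_t\cap B|>r_{t+1},\ Z(Y)>\sqrt\eta\bigr)\le\frac1{\sqrt\eta}\,\E\sum_{B':\,|A_t\cap B'|>r_{t+1}}\mu(B')p^{-|A_t\cap B'|}\le\sqrt\eta .
\]
Put $A_{t+1}=B\setminus W_{t+1}$ if $|A_t\cap B|\le r_{t+1}$, and $A_{t+1}=\emptyset$ otherwise. In the first case, $A_{t+1}$ is $(t+1)$-good whenever $B$ is $t$-good. The set $B$ is $t$-good with the same probability as $A_t$. So the failure probability increases by at most $2\sqrt\eta$.
\end{proof}

We now prove the proposition. Put $d=n^\alpha$, $L=\lceil8/\alpha\rceil$, $p_0=d/(2Ln^2)$ and $\eta=(s/n)^{3/22}$. In this proof $C$ is an absolute constant.

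\textbf{Step 1:} We define a random web $F$. Fix $18$ disjoint classes of $N=\lfloor n/18\rfloor$ cameras, named $U_1,U_2,U_3$ and $V_a,X_a,Y_a$ for $a\in[5]$. Choose a uniform $s$-subset of each class. Consider the eleven types
\[
U_1U_2U_3,\qquad U_{j(a)}V_aX_a,\qquad U_{j(a)}V_aY_a\qquad(a\in[5]).
\]
For each type, choose independently a uniform partition of the three chosen subsets into $s$ triples of that type. The first type gives the hubs. Each chosen camera of $V_a$ is the middle camera of a link of color $a$, and these links define a permutation $\sigma_a$ of the hubs. The five permutations are independent and uniform. Let $F$ be the result conditioned on all five being cyclic, an event of probability $s^{-5}$.

Let $J$ be a subset of a possible value of $F$. Before conditioning, its cameras are all chosen with probability at most $(s/N)^{v(J)}$. Given this, $k$ prescribed triples of one type appear with probability $(s(s-1)\cdots(s-k+1))^{-2}\le(e/s)^{2k}$. Now suppose that $J$ appears, and reveal everything except the remaining triples of the types $U_{j(a)}V_aY_a$. Then the $\sigma_a$ are independent, and $\sigma_a$ is uniform subject to $k_a$ prescribed values, where $\sum_ak_a\le|J|$. It is cyclic with probability at most $1/\max(1,s-k_a)\le2^{k_a}/s$. Since $v(J)\le3|J|$, we obtain
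\begin{equation}\label{eq:webspread}
\Prob(J\subseteq F)\le C^{|J|}(s/n)^{v(J)}s^{-2|J|}.
\end{equation}

\textbf{Step 2:} We bound the density of $J$. Let $J$ cover $n_j$ cameras of $U_j$, and let it consist of $h$ hubs, $k$ whole links and $k'$ single triples of other links. Then $v(J)=n_1+n_2+n_3+3k+2k'$ and $|J|=h+2k+k'$. There are at most $n_{j(a)}$ whole links of color $a$, so $k\le2n_1+2n_2+n_3$. Also $n_j\ge h$ for each $j$. Therefore
\begin{align*}
11v(J)-18|J|&=11(n_1+n_2+n_3)-18h-3k+4k'\\
&\ge5n_1+5n_2+8n_3-18h\ \ge\ 0 .
\end{align*}
If $0<|J|<s$, then $0<n_j<s$ for some $j$. The permutations are cyclic, so the bound on $k$ is then strict, and $11v(J)-18|J|\ge3$. If $|J|\ge s$, then $2^{|J|}\eta^2\ge1$. In both cases
\[
(s/n)^{v(J)-18|J|/11}\le2^{|J|}\eta^2 .
\]
Let $c(J)$ be the number of connected components of $J$. Apply the last bound to each component, and combine it with \eqref{eq:webspread}. Since $(n/s)^{4/11}\le D^{-4/11}d$, we get
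\begin{equation}\label{eq:weight}
p_0^{-|J|}\,\Prob(J\subseteq F)\le\Bigl(\frac{CL(n/s)^{4/11}}{d}\Bigr)^{|J|}\eta^{2c(J)}\le180^{-|J|}\eta^{2c(J)}
\end{equation}
for all sufficiently large $D$.

\textbf{Step 3:} Each triple of a web is adjacent to at most ten others. A given triple therefore lies in at most $(10e)^k\le30^k$ connected sets of $k$ triples. For any subset $A$ of a web, decomposing $J$ into components gives
\[
\sum_{J\subseteq A}60^{-|J|}\eta^{c(J)}\le\exp\Bigl(\eta|A|\sum_{k\ge1}2^{-k}\Bigr)=e^{\eta|A|}.
\]
Put $r_t=11s\eta^t$, and let $|A|\le r_t$. Every $J$ with $|J|>r_{t+1}=\eta r_t$ has $c(J)\ge1$. By \eqref{eq:weight}, the sum in \eqref{eq:fragment}, with $p=p_0$, is at most $\eta\,3^{-\eta r_t}e^{\eta r_t}\le\eta$. Finally, $s/n\le n^{-\alpha}$ gives $\eta^L\le n^{-12/11}$, so $r_L<1$. By Lemma~\ref{lem:fragment}, the union of $L$ independent $p_0$-random sets of triples contains a web of order $s$ with probability at least $1-2L\sqrt\eta=1-o(1)$. This union can be coupled to lie in $H(n,d/2)$. \qed

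\end{document}
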